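# Quadratic Oracle Lower Bounds for Two Extensions of Bisubmodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

McCormick and Fujishige applied their algorithms for bisubmodular function minimization (BSFM) to line search and to separable convex minimization over bisubmodular polyhedra. We study the combination of these two problems: how far can one move along a line while staying within a given weighted $\ell_1$ distance of the polyhedron? With $n$ elements and integer weights at most $n$, we show that every randomized algorithm that solves this exactly needs $\Omega(n^2)$ oracle calls. This holds even if each call returns a minimizer and its value for any restricted or shifted BSFM problem. When only oracle calls are counted, $O(n^2\log n)$ ordinary evaluations suffice, so the bound is tight up to a logarithmic factor. The same lower bound holds for finding a weighted minimum-norm point subject to one linear equation. The hard instances are base polytopes of submodular functions whose values have $O(n^2\log n)$ bits.

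## 1 Introduction

We first describe two problems that lie one step beyond the known applications of BSFM. We then compare our bounds with earlier ones and outline the paper.

### 1.1 Motivation

Let $E$ have $n$ elements. Let $3^E$ be the family of *signed sets*, that is, pairs $S=(S^+,S^-)$ of disjoint subsets of $E$, and write $y(S)=y(S^+)-y(S^-)$. A bisubmodular function $f:3^E\to\mathbb R$ with $f(\emptyset)=0$ defines the polytope
$$P(f)=\{y\in\mathbb R^E \mid y(S)\le f(S)\text{ for all }S\in 3^E\}.$$
Minimizing $f(S)-y(S)$ is an instance of BSFM, and it solves the separation problem for $P(f)$.

McCormick and Fujishige [16] gave strongly polynomial and fully combinatorial algorithms for BSFM. They then considered two extensions. For separable convex objectives on $P(f)$ they describe a method that makes $O(n^2)$ BSFM calls [16, Section 4.2]. For line search in $P(f)$ they use parametric search [16, Section 4.3]. Faster BSFM algorithms make each call cheaper. We ask how many calls remain necessary when these extensions are taken slightly further.

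For positive integer weights $\omega_e$, define
$$\operatorname{dist}(x)=\min_{y\in P(f)}\sum_{e\in E}\omega_e|x_e-y_e|.$$
Computing this is a separable convex problem. Combining it with line search gives our first problem.

**Tolerant Line Search (TLS):** Given $w\in P(f)$, a direction $a\ne0$, weights $\omega$, and a tolerance $\rho\ge0$, compute $\alpha^*=\max\{\alpha\mid \operatorname{dist}(w+\alpha a)\le\rho\}$.

Thus the moving point may leave $P(f)$, as long as it can be brought back within budget $\rho$ at unit prices $\omega_e$. The case $\rho=0$ is ordinary line search. Our second problem adds a single equation to a separable quadratic problem.

**Constrained Minimum-Norm Point (CMN):** Given positive weights $\pi_e$ and a hyperplane $a\cdot y=\beta$ that meets $P(f)$, find the point of the intersection that minimizes $\sum_e\pi_ey_e^2$.

We charge algorithms only for *minimization calls*, defined in Section 2.3. One such call can evaluate $f$, solve BSFM, compute a signed exchange capacity, or perform an entire ordinary line search.

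### 1.2 History of Upper and Lower Bounds

BSFM contains submodular function minimization (SFM) [10], and most of the relevant work concerns this case. Nagano [17] gave a strongly polynomial algorithm for submodular line search. Goemans, Gupta, and Jaillet [11] showed that the discrete Newton method solves it with $O(n^2)$ SFM calls, and Gupta and Zhu [14] recently gave a weakly polynomial cutting plane algorithm. Fujishige's decomposition algorithm [8, 9] finds a weighted minimum-norm point of a base polytope with $O(n)$ SFM calls. Jiang [15] showed that $O(n^2\log n)$ evaluations suffice for SFM if other computation is free.

Lower bounds have been harder to find. Chakrabarty, Graur, Jiang, and Sidford [3] proved that deterministic SFM needs $\Omega(n\log n)$ evaluations. Chakrabarty, Lee, Sidford, and Wong [4] showed that algorithms that see the function only through Greedy vertices need $\Omega(n)$ vertices.

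Larger bounds are known in other settings. Graur, Pollner, Ramaswamy, and Weinberg [12] proved a deterministic bound of $\binom n2$ evaluations for SFM with the trivial sets excluded. One minimization call solves that problem. Doron-Arad, Kulik, and Shachnai [5] proved oracle lower bounds for matroid problems with a linear constraint, where the solution must be integral. Vempala [18] proved a nearly quadratic bound for linear optimization over general convex bodies given by membership oracles. None of these results gives a quadratic bound for our two problems, and we know of no earlier one, even for evaluations.

Our main result is that TLS, with weights in $\{1,\dots,n\}$, and CMN each require $\Omega(n^2)$ minimization calls to solve exactly. This holds for randomized algorithms with unlimited computation, and already for base polytopes. In particular, on base polytopes one equation raises the cost of the weighted minimum-norm problem from $O(n)$ calls to $\Omega(n^2)$. We also solve TLS with such weights using $O(n^2\log n)$ evaluations and exponential time. Hence in the worst case a BSFM oracle saves at most a logarithmic factor over an evaluation oracle for this problem.

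The hard instances use numbers of $O(n^2\log n)$ bits, so the lower bounds limit strongly polynomial and fully combinatorial algorithms. We make no claim for polynomially bounded data, and we prove no new lower bound for BSFM itself.

Two earlier ideas enter the construction. One is a parametric cut problem whose optimum runs through exponentially many sets, which goes back to Carstensen [2]. The other is the use of layers at rapidly decreasing scales, as in [3]. What we add is a way to make every layer cost $\Omega(n)$ calls while it uses only two elements of its own. The upper bound adapts Jiang's idea of measuring volume relative to a lattice [15].

### 1.3 Organization of the Paper

Section 2 reviews the polyhedral facts that we need and defines the oracle. Section 3 constructs the hard instances and proves the lower bounds (Theorem 3.7). Section 4 proves the upper bound for TLS (Theorem 4.3). Section 5 lists open questions.

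## 2 Background on Bisubmodularity and Oracles

### 2.1 Signed Greedy

The incidence vector $\chi^S$ is $+1$ on $S^+$, $-1$ on $S^-$, and $0$ elsewhere. We use the characterization of Ando, Fujishige, and Naitoh [1]: $f$ is bisubmodular iff it is submodular in each orthant and
$$f(S^++e,S^-)+f(S^+,S^-+e)\ge 2f(S)\quad\text{whenever }e\notin S^+\cup S^-. \tag{1}$$

For $c\in\mathbb R^E$ and $t\ge0$, put $S_t(c)=(\{e\mid c_e>t\},\{e\mid c_e<-t\})$. With $n$ evaluations, the Signed Greedy Algorithm [6], [16, Section 2.5] produces $v\in P(f)$ such that $v(S_t(c))=f(S_t(c))$ for all $t\ge0$. Since $c=\int_0^\infty\chi^{S_t(c)}dt$, it follows that
$$H(c):=\max_{y\in P(f)}c\cdot y=c\cdot v=\int_0^\infty f(S_t(c))\,dt. \tag{2}$$

### 2.2 Base Polytopes as Bisubmodular Polyhedra

Let $g:2^E\to\mathbb R$ be submodular with $g(\emptyset)=g(E)=0$. Its *base polytope* is
$$B(g)=\{y\mid y(E)=0,\ y(X)\le g(X)\text{ for all }X\subseteq E\}.$$
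Given an order $e_1,\dots,e_n$ of $E$, the *Greedy vertex* is defined by $v(e_i)=g(\{e_1,\dots,e_i\})-g(\{e_1,\dots,e_{i-1}\})$. It lies in $B(g)$, and it maximizes $c\cdot y$ over $B(g)$ whenever $c$ is non-increasing along the order [7].

We use the standard embedding (see [10])
$$f(S)=g(S^+)+g(E-S^-). \tag{3}$$
This $f$ is submodular in each orthant. It satisfies (1) because $g$ is submodular and $S^+\subseteq E-S^--e$. The signed sets $(X,\emptyset)$ and $(\emptyset,E)$ show that $P(f)\subseteq B(g)$. Conversely, if $y\in B(g)$ then $y(S)=y(S^+)+y(E-S^-)\le f(S)$. Hence $P(f)=B(g)$.

### 2.3 The Minimization Oracle

In a *minimization call* the algorithm specifies a non-empty family $\mathcal F\subseteq3^E$, a linear order on $\mathcal F$, and a non-decreasing function $\phi_S:\mathbb R\to\mathbb R$ for each $S\in\mathcal F$. The oracle returns the first $S\in\mathcal F$ that minimizes $\phi_S(f(S))$, together with $f(S)$. It does not return a dual solution.

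A family with one member gives an evaluation. The choice $\phi_S(t)=t-x(S)$ gives BSFM for $f-x$ over any family. This includes separation and signed exchange capacities, and ordering by size selects a minimal or a maximal minimizer. The choice $\phi_S(t)=(t-w(S))/a(S)$ on $\{S\mid a(S)>0\}$ gives ordinary line search.

## 3 The New Lower Bounds

The instances hide a path in a binary tree of depth $\Theta(n)$. Each node stores the next step of the path in a small increase of $g$, which we call a *bump*. A set sees the bump only if it addresses that node and contains exactly the right number of elements from a shared pool $D$. The optimal solution depends on all the bumps along the path. Finding one bump takes $\Omega(n)$ trials, and until it is found the algorithm can only guess which node to search next. Since bumps raise the function, minimization does not lead to them.

### 3.1 The Family of Functions

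Let $n\ge100$, and put
$$L=\lfloor(n-3)/10\rfloor,\qquad m=n-2L-2,\qquad \mu=m-1.$$
Then $L\ge9$ and $\mu\ge8L$. The ground set consists of *pairs* $\{p_j,q_j\}$ for $0\le j\le L$, and the pool $D=\{d_1,\dots,d_m\}$. Let $E_j$ be the union of $D$ and all pairs with index greater than $j$.

Put $\gamma=n^{-8}$, $\varepsilon_j=\gamma^{j(j+1)/2}$, and $\eta_j=n^4\varepsilon_j$. We use two choices of the remaining scales:
$$\text{for TLS: }\ \lambda_j=\gamma^j,\ r_j=\varepsilon_j;\qquad\qquad \text{for CMN: }\ \lambda_j=\varepsilon_j,\ r_j=\gamma^j.$$
In both cases $\lambda_0=r_0=1$. In each of the sequences $\lambda,r,\eta$, every term is at most $\gamma$ times the previous one. Since $\varepsilon_{j+1}=\gamma\lambda_jr_j$, we also have
$$\eta_{j+1}=n^{-4}\lambda_jr_j,\qquad\text{and}\qquad \lambda_\ell r_j\le\eta_{j+1}\ \text{ for }\ell>j. \tag{4}$$

Form an undirected graph on $E$ as follows. Join each of $p_j,q_j$ to every element of $E_j$ by an edge of weight $\eta_{j+1}$. Join every two elements of $D$ by an edge of weight $\eta_1$. Let $\operatorname{cut}(X)$ be the weight of the edges with exactly one end in $X$. Put $s_j(X)=|X\cap\{p_j\}|-|X\cap\{q_j\}|$, and define
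$$h(X)=\operatorname{cut}(X)+\sum_{0\le j<\ell\le L}\lambda_\ell r_j\,s_j(X)s_\ell(X).$$
The algorithm knows $h$.

A *leaf* is a string in $\{+1,-1\}^L$. A *node of level $\ell$*, where $1\le\ell\le L$, is a string in $\{+1,-1\}^{\ell-1}$. A node is *above* a leaf if it is a prefix of that leaf. Each node $u$ has a hidden *sign* $\sigma_u\in\{+1,-1\}$ and a hidden *position* $k_u\in\{1,\dots,\mu\}$. It also has a known number $\theta_u$, to be chosen in Sections 3.3 and 3.4, such that
$$|\theta_u|\le\eta_\ell/8\quad\text{if $u$ has level }\ell. \tag{5}$$
Its *height* is $b_u=\eta_\ell/8+\sigma_u\theta_u$, which lies in $[0,\eta_\ell/4]$.

The *address* of $X\subseteq E$ is the leaf whose $\ell$th entry is $+1$ if $p_\ell\in X$ and $-1$ otherwise. Define
$$g(X)=h(X)+\sum\{b_u\mid u\text{ is above the address of }X,\ k_u=|X\cap D|\}. \tag{6}$$

**Lemma 3.1** *For all choices of the signs and positions, $g$ is submodular, $g(\emptyset)=g(E)=0$, and $0\in B(g)$.*

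**Proof:** We show that $g(X+e+e')-g(X+e)-g(X+e')+g(X)\le0$ for distinct $e,e'\notin X$. The level $\ell$ part of the sum in (6) lies in $[0,\eta_\ell/4]$, so it contributes at most $\eta_\ell/2$ to this expression. It depends only on $X\cap(\{p_1,\dots,p_{\ell-1}\}\cup D)$. There are three cases.

- If $\{e,e'\}=\{p_j,q_j\}$, the expression is zero. No edge joins the two elements, $s_j$ is modular, and the bumps do not depend on $q_j$.
- If $e\in\{p_j,q_j\}$ and $e'\in E_j$, the cut contributes $-2\eta_{j+1}$. The quadratic sum contributes at most $\eta_{j+1}$, by (4). The bumps contribute at most $\sum_{\ell>j}\eta_\ell/2\le\eta_{j+1}$.
- If $e,e'\in D$, the cut contributes $-2\eta_1$, the quadratic sum contributes zero, and the bumps contribute at most $\eta_1$.

The same argument shows that $h$ is submodular. Since $h(X)=h(E-X)$ and $h(\emptyset)=0$, we get $h\ge0$, and so $g\ge0$. No position equals $0$ or $m$, and so $g(\emptyset)=g(E)=0$. ■

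From now until the end of Section 3, $f$ is obtained from $g$ by (3).

### 3.2 The Hidden Vertex

The *true leaf* $z$ is found by following the hidden signs. That is, $z_\ell=\sigma_{u(\ell)}$, where $u(\ell)=(z_1,\dots,z_{\ell-1})$ is the *true node* of level $\ell$. Put $z_0=+1$, and define
$$\alpha_\ell=\sum_{0\le j<\ell}r_jz_j,\qquad \bar\alpha=\sum_{j=0}^Lr_jz_j,\qquad \kappa_\ell=|E_\ell|\,\eta_{\ell+1}.$$
Note that $|\bar\alpha-1|\le2\gamma$. Define weights in $\{1,\dots,n\}$ by
$$\omega(p_\ell)=\omega(q_\ell)=\omega_\ell=m+1+L-\ell,\qquad \omega(d_i)=m+1-i,$$
and define an integer vector $c^*$ by
$$c^*(p_\ell)=-c^*(q_\ell)=z_\ell\omega_\ell,\qquad c^*(d_i)=\omega(d_i).$$

The entries of $c^*$ are distinct. In decreasing order of $c^*$ we first meet one element from each of the pairs $0,\dots,L$, then $d_1,\dots,d_m$, and then the other element from each of the pairs $L,\dots,0$. Let $v$ be the Greedy vertex for this order. Then
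$$v\text{ maximizes }c\cdot y\text{ over }P(f)\quad\text{whenever }\|c-c^*\|_\infty\le1/2. \tag{7}$$

**Lemma 3.2** *Put $C=\eta_1\sum_{k=1}^mk(m-k)+\sum_{\ell=1}^L\eta_\ell/8$. Then $|v(d_i)|\le n^{-3}$ for all $i$, and*
$$\sum_{i=1}^m\omega(d_i)v(d_i)=C+\sum_{\ell=1}^Lz_\ell\theta_{u(\ell)}. \tag{8}$$
*Furthermore, for $0\le\ell\le L$,*
$$v(p_\ell)=-v(q_\ell)=\lambda_\ell\alpha_\ell+z_\ell\kappa_\ell, \tag{9}$$
$$\lambda_\ell\bar\alpha-v(p_\ell)=z_\ell\lambda_\ell r_\ell(1+\delta_\ell)\quad\text{with }|\delta_\ell|\le2n^{-3}. \tag{10}$$

**Proof:** While Greedy adds the pool elements, the current set contains one element of each pair and has address $z$. So the quadratic sum stays constant, and so does the weight of the cut edges that meet a pair. Therefore
$$v(d_1)+\dots+v(d_k)=\eta_1k(m-k)+b(k),$$
where $b(k)$ is the total height of the true nodes with position $k$. Summing over $k=1,\dots,m$ gives (8). Since $0\le b(k)\le\eta_1/2$, taking differences gives $|v(d_i)|\le m\eta_1\le n^{-3}$.

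Whenever Greedy adds an element of pair $\ell$, we have $s_j=z_j$ for $j<\ell$ and $s_j=0$ for $j>\ell$. Edges to earlier pairs make no net change to the cut. No bump is present, because the current set contains none or all of $D$.

The first element of the pair changes $s_\ell$ from $0$ to $z_\ell$ and increases the cut by $\kappa_\ell$. Its coordinate is therefore $z_\ell\lambda_\ell\alpha_\ell+\kappa_\ell$. The second element changes $s_\ell$ back to $0$ and decreases the cut by $\kappa_\ell$, so its coordinate is the negative of this. Since $p_\ell$ comes first exactly when $z_\ell=+1$, we obtain (9).

By (9),
$$\lambda_\ell\bar\alpha-v(p_\ell)=z_\ell\lambda_\ell r_\ell+\lambda_\ell\sum_{j>\ell}r_jz_j-z_\ell\kappa_\ell.$$
We have $\sum_{j>\ell}r_j\le2\gamma r_\ell$, and (4) gives $\kappa_\ell\le n^{-3}\lambda_\ell r_\ell$. This proves (10). ■

Equation (8) does not involve the hidden positions. We now choose the $\theta_u$ so that the remaining dependence on $z$ cancels from the tolerance in TLS and from the equation in CMN.

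### 3.3 The TLS Instances

Use the TLS scales and the weights $\omega$. Put $w=0$, $a(p_\ell)=-a(q_\ell)=\lambda_\ell$, and $a(d_i)=1$. Let $A=\sum_i\omega(d_i)=m(m+1)/2$. For a node $u$ of level $j$, with the convention $u_0=+1$, set
$$\theta_u=r_j\Big(A+2\sum_{\ell=0}^{j-1}\omega_\ell\lambda_\ell u_\ell\Big).$$
Then $|\theta_u|\le(n^2+4n)\varepsilon_j$, so (5) holds. Finally, set
$$\rho=A-C+2\sum_{\ell=0}^L\omega_\ell(\lambda_\ell r_\ell-\kappa_\ell).$$
None of these data depend on the hidden signs or positions, and $w\in P(f)$ by Lemma 3.1.

**Lemma 3.3** *We have $\rho>0$ and $\alpha^*=\bar\alpha$. This value determines $z$.*

**Proof:** Each coordinate of $\bar\alpha a-v$ is non-zero and has the same sign as the corresponding coordinate of $c^*$. On the pairs this is (10), and on $D$ it follows from $\bar\alpha>n^{-3}$. Using (7), for every $y\in P(f)$ we get
$$0<\sum_e\omega(e)|\bar\alpha a(e)-v(e)|=c^*\cdot(\bar\alpha a-v)\le c^*\cdot(\bar\alpha a-y)\le\sum_e\omega(e)|\bar\alpha a(e)-y(e)|.$$
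Thus $\operatorname{dist}(\bar\alpha a)=c^*\cdot(\bar\alpha a-v)>0$. By (8) and (9), this equals
$$2\sum_{\ell=0}^L\omega_\ell z_\ell\Big(\lambda_\ell\sum_{j=\ell}^Lr_jz_j-z_\ell\kappa_\ell\Big)+A\bar\alpha-C-\sum_{j=1}^Lz_j\theta_{u(j)}.$$
Separating the terms with $j=\ell$ and expanding $\bar\alpha$ turns this into
$$\rho+\sum_{j=1}^Lz_j\Big[r_j\Big(A+2\sum_{\ell<j}\omega_\ell\lambda_\ell z_\ell\Big)-\theta_{u(j)}\Big]=\rho.$$

The function $\operatorname{dist}(\alpha a)$ is convex in $\alpha$. It is zero at $0$ and equals $\rho>0$ at $\bar\alpha$, so it exceeds $\rho$ for all $\alpha>\bar\alpha$. Hence $\alpha^*=\bar\alpha$. Since $z_\ell$ is the sign of $\bar\alpha-\alpha_\ell$, we can recover $z_1,\dots,z_L$ in turn. ■

### 3.4 The CMN Instances

Now use the CMN scales. Put $a_\ell=\omega_\ell/r_\ell$, and define
$$a(p_\ell)=-a(q_\ell)=a_\ell,\quad a(d_i)=\omega(d_i),\qquad \pi(p_\ell)=\pi(q_\ell)=a_\ell/\lambda_\ell,\quad \pi(d_i)=1.$$
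For $0\le j\le L$, let
$$\tau_j=2a_j\kappa_j+2r_j\sum_{\ell=j+1}^La_\ell\lambda_\ell.$$
Set $\beta=C+\tau_0$, and set $\theta_u=-\tau_j$ for every node $u$ of level $j$. Again these data do not depend on the hidden choices.

To check (5), note that $a_j\kappa_j\le n^{-2}\lambda_j\le\varepsilon_j$. For $\ell>j$ we have $r_ja_\ell\lambda_\ell=\omega_\ell\gamma^{j-\ell}\varepsilon_\ell\le n\varepsilon_j$. Hence $0<\tau_j\le(2+2n^2)\varepsilon_j\le\eta_j/8$.

**Lemma 3.4** *The vertex $v$ is the unique solution of this CMN instance, and it determines $z$.*

**Proof:** By (8) and (9),
$$a\cdot v=\sum_{j=0}^Lz_j\tau_j+C-\sum_{j=1}^Lz_j\tau_j=\beta,$$
so $v$ is feasible. Define $c(e)=\bar\alpha a(e)-\pi(e)v(e)$. By (10),
$$c(p_\ell)=-c(q_\ell)=z_\ell\omega_\ell(1+\delta_\ell),$$
so on the pairs $c$ differs from $c^*$ by at most $2n^{-2}$. On $D$ it differs by at most $2\gamma n+n^{-3}$. Hence (7) applies to $c$. For every feasible $y$ we get
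$$\sum_e\pi(e)v(e)\big(y(e)-v(e)\big)=(\bar\alpha a-c)\cdot(y-v)=c\cdot(v-y)\ge0.$$
This is the first-order optimality condition for the strictly convex objective, so $v$ is the unique solution. By (9), $z_\ell$ is the sign of $v(p_\ell)-\lambda_\ell\alpha_\ell$, and we can again recover $z_1,\dots,z_L$ in turn. ■

### 3.5 Finding the True Leaf

Choose all signs and positions independently and uniformly at random. We first analyze a search game, and then show that it simulates minimization calls.

In the game each node is *closed* or *open*. All nodes start closed, and opening a node reveals its sign and position. Each closed node has a set of *excluded* positions, initially empty. The player makes probes, sees all their outcomes, and finally names a leaf.

**Subroutine** PROBE$(t,k)$, for a leaf $t$ and $0\le k\le m$

```
For each closed node u above t do                      [ a visit to u ]
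    If k_u = k, open u.                                [ a hit ]
    Else if 1 <= k <= μ, do
        Add k to the excluded positions of u.
        If u has at least μ/2 excluded positions, open u.
```

All that is known about a closed node is that its position is not excluded. Thus the following invariant holds.

(I) Conditional on the history, the signs and positions of the closed nodes are independent. Each sign is uniform, and each position is uniform over more than $\mu/2$ values.

**Lemma 3.5** *A randomized player who makes at most $Q$ probes in expectation names the true leaf with probability at most $16Q/(\mu L)+2^{-L/2}$.*

**Proof:** Condition on the history before a probe $(t,k)$. List the closed nodes above $t$ as $u^0,u^1,\dots$ in order of increasing level. Node $u^i$ is true only if the signs of $u^0,\dots,u^{i-1}$ all agree with $t$. By (I) this has probability at most $2^{-i}$. Whether a node is true depends only on signs, so the probability that $u^i$ is both true and hit is at most $2^{-i}\cdot2/\mu$. In expectation, therefore, a probe makes at most $2$ visits to true nodes and at most $4/\mu$ hits on them.

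Let $N$ be the number of true nodes that are open at the end. A node opened without a hit has received at least $\mu/2$ visits. Hence
$$\mathbb E[N]\le\frac{4Q}{\mu}+\frac{2Q}{\mu/2}=\frac{8Q}{\mu}.$$
By Markov's inequality, $N\ge L/2$ has probability at most $16Q/(\mu L)$.

If the player is correct and $N<L/2$, then more than $L/2$ nodes above the named leaf are closed. Conditional on any final history with that many closed nodes above the named leaf, (I) shows that this leaf is true with probability at most $2^{-L/2}$. ■

**Lemma 3.6** *After any history, a minimization call to $f$ can be answered exactly with at most four probes in expectation.*

**Proof:** We work in rounds. At the start of a round, let $\underline g$ be given by (6) with the sum restricted to the open nodes, and obtain $\underline f$ from it by (3). The player knows $\underline f$. Since heights are non-negative, $\underline f\le f$.

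Compute the set $S$ that the call would return for $\underline f$. For each of $X=S^+$ and $X=E-S^-$, probe the address of $X$ with $k=|X\cap D|$. Every node that contributes to $f(S)$ is now open, so the player knows $f(S)$. If $f(S)=\underline f(S)$, return $S$ and this value. Otherwise start a new round.

The returned answer is correct, because each $S'\in\mathcal F$ satisfies
$$\phi_{S'}(f(S'))\ge\phi_{S'}(\underline f(S'))\ge\phi_S(\underline f(S))=\phi_S(f(S)),$$
and the second inequality is strict if $S'$ precedes $S$.

A round fails only if, for one of the two sets $X$, some node above its address was closed at the start of the round and has position $|X\cap D|$. By (I) this has conditional probability at most $2L\cdot2/\mu\le1/2$. So the expected number of rounds is at most two. ■

We can now put the pieces together.

**Theorem 3.7** *Let $n\ge100$. For each of TLS and CMN there is a finite family of feasible instances on $n$ elements, differing only in $f$, with the following properties.*

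1. *Each $P(f)$ is a base polytope. All data and function values are rationals of $O(n^2\log n)$ bits, and the TLS weights lie in $\{1,\dots,n\}$.*
2. *Suppose that a randomized algorithm accesses $f$ only by minimization calls, and returns the exact answer with probability at least $2/3$ on every instance in the family. Then on some instance it makes at least $(n-12)^2/1600$ calls in expectation.*

**Proof:** Take the instances of Section 3.3 or Section 3.4, over all choices of signs and positions. Lemma 3.1 and (3) show that $P(f)=B(g)$. All the numbers are integer multiples of $\varepsilon_{L+1}/8$ and have magnitude $n^{O(n^2)}$. This proves part 1.

Suppose that the algorithm makes at most $T$ calls in expectation on every instance. Run it on a random instance, and answer its calls by Lemma 3.6. This uses at most $4T$ probes in expectation. By Lemma 3.3 or Lemma 3.4, a correct answer gives the true leaf. Lemma 3.5 then implies that
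$$\frac23\le\frac{64T}{\mu L}+2^{-L/2}.$$
The last term is less than $1/6$, since $L\ge9$. Using $\mu\ge8L$ and $L\ge(n-12)/10$, we get $T\ge\mu L/128\ge(n-12)^2/1600$. ■

TLS is the linear program of maximizing $\alpha$ subject to $y\in P(f)$, $t_e\ge\pm(w_e+\alpha a_e-y_e)$, and $\sum_e\omega_et_e\le\rho$. This gives a lower bound for cutting plane methods when $P(f)$ is one part of a larger model.

**Corollary 3.8** *Consider linear programs with $2n+1$ variables whose constraints are $y\in P(f)$ and $2n+1$ explicit inequalities. Suppose that $f$ is accessed only by asking for a set $S$ that minimizes $f(S)-x(S)$ at a chosen point $x$, and for its value. Then computing the optimal value with probability at least $2/3$ needs $\Omega(n^2)$ expected calls in the worst case.* ■

## 4 A Nearly Matching Upper Bound for TLS

In this section $f$ is any real-valued bisubmodular function on $3^E$, the data $w,a,\rho$ are real, and the weights lie in $\{1,\dots,W\}$.

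### 4.1 An Integral Dual

Let $\Omega=\{c\mid |c_e|\le\omega_e\text{ for all }e\}$. When $c\cdot a>0$, define
$$\psi(c)=\frac{\rho+H(c)-c\cdot w}{c\cdot a}.$$

**Lemma 4.1** *We have $\alpha^*=\min\{\psi(c)\mid c\in\Omega,\ c\cdot a>0\}$, and the minimum is attained by an integer vector.*

**Proof:** LP duality gives $\operatorname{dist}(x)=\max_{c\in\Omega}(c\cdot x-H(c))$. For $c\in\Omega$ and $t\in[0,1)$, put $c^t=\sum_{j\ge0}\chi^{S_{j+t}(c)}$, where $j$ runs over the integers. This is an integer vector in $\Omega$, and $H(c^t)\le\sum_jf(S_{j+t}(c))$. By (2), the average of $H(c^t)$ over $t$ is at most $H(c)$, while the average of $c^t$ is $c$. So the maximum is attained by an integer vector.

It follows that $\operatorname{dist}(w+\alpha a)\le\rho$ iff
$$\alpha\,c\cdot a\le\rho+H(c)-c\cdot w$$
for all $c\in\Omega$, or equivalently for all integer $c\in\Omega$. The right-hand side is non-negative because $w\in P(f)$. Thus $\alpha^*\ge0$, and only vectors with $c\cdot a>0$ restrict non-negative values of $\alpha$. ■

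For unit weights, Lemma 4.1 says that $\alpha^*$ is the minimum of $(\rho+f(S)-w(S))/a(S)$ over sets with $a(S)>0$. One minimization call finds this. So Theorem 3.7 needs unequal weights as well as a positive tolerance.

### 4.2 Cutting through Centroids

Let $K$ be a $d$-dimensional polytope with integer vertices. Measure volume in its affine hull so that a fundamental cell of the integer points in that hull has volume one. The *normalized volume* $V(K)$ is $d!$ times the volume of $K$. A single point has $V=1$. We need the following standard fact.

**Lemma 4.2** *If $K'\subseteq K$ are non-empty polytopes with integer vertices, then $1\le V(K')\le V(K)$.*

**Proof:** If $\dim K'<\dim K$, choose a vertex of $K$ outside the affine hull of $K'$, and replace $K'$ by the pyramid with that apex. This multiplies $V(K')$ by the lattice height of the apex, which is a positive integer. Repeat until the dimensions agree, and then compare volumes by inclusion. Taking $K'$ to be a vertex gives the lower bound of one. ■

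We also use Grünbaum's theorem [13]: a hyperplane through the centroid of a convex body leaves at least a fraction $\exp(-1)>1/3$ of the volume on each side.

**Centroid Algorithm for TLS**

```
Initialize Z = { integer c in Ω with c·a > 0 }, and U = +∞.
While Z is non-empty do
    Let x be the centroid of conv(Z), taken in its affine hull.
    Use Signed Greedy to find v in P(f) with x·v = H(x).
    Set U = min(U, ψ(x)).
    Set Z = { c in Z with ρ + c·(v − w − U a) < 0 }.
Return U.
```

**Theorem 4.3** *For a bisubmodular $f$ on $3^E$ and weights in $\{1,\dots,W\}$, the Centroid Algorithm solves TLS exactly with $O(n^2\log(nW))$ evaluations. Other computation is not counted.*

**Proof:**

**The algorithm returns $\alpha^*$:** Each centroid lies in $\Omega$ and has $x\cdot a>0$, so Lemma 4.1 gives $U\ge\alpha^*$ throughout. When a vector $c$ is deleted,
$$\psi(c)\ge\frac{\rho+c\cdot(v-w)}{c\cdot a}\ge U.$$
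So $U=\alpha^*$ once an integer minimizer of $\psi$ has been deleted.

**Each iteration but the last lowers the dimension of $\operatorname{conv}(Z)$ or multiplies its normalized volume by at most $2/3$:** Since $U\le\psi(x)$, the affine function $c\mapsto\rho+c\cdot(v-w-Ua)$ is non-negative at $x$. It is negative at each surviving point. If some point survives, the function is therefore non-constant on $\operatorname{conv}(Z)$, and all survivors lie on one side of a hyperplane through $x$. If the dimension is unchanged, Grünbaum's theorem gives the claim.

**There are $O(n\log(nW))$ iterations:** By Lemma 4.2 the normalized volume starts at no more than $V(\Omega)\le n!(2W)^n$, never increases, and is always at least one. The dimension drops at most $n$ times.

Each iteration uses $n$ evaluations, which gives the stated bound. ■

**Corollary 4.4** *For TLS on $3^E$ with weights in $\{1,\dots,n\}$, the worst-case number of oracle calls is $\Omega(n^2)$ and $O(n^2\log n)$. This holds for evaluations and for minimization calls, and for deterministic and bounded-error randomized algorithms.* ■

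## 5 Conclusions and Open Questions

We have shown that two small enlargements of the problems in [16, Section 4] need quadratically many BSFM calls in the strongly polynomial setting, however those calls are implemented. The difficulty lies in finding the solution. Once the true leaf is known, a single Greedy vertex certifies optimality on every hard instance.

For TLS a logarithmic gap remains. The Centroid Algorithm keeps exponentially many points, and it would be useful to reach the same number of evaluations with a combinatorial polynomial algorithm. For CMN we have not proved a matching upper bound, and our proof does not cover equal weights $\pi_e$.

The construction separates its levels by very large ratios. We do not know whether the lower bounds hold when all data and function values are integers bounded by a polynomial in $n$.

Finally, the method relies on an optimality condition that adds up $f$ along a chain of $\Theta(n)$ sets, as in (8). In BSFM and ordinary line search the optimum is determined by the value of a single set. A quadratic bound on evaluations for either of those problems would therefore seem to need a different idea.
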